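# The Price of Not Averaging in Iterative Regularization with Convex Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the early stopped subgradient method in a reproducing kernel Hilbert space, with step sizes $\eta_1t^{-\theta}$ and a convex loss whose derivative grows with exponent $q$. Lin, Rosasco and Zhou proved bounds for the last, averaged and best iterates that agree up to a logarithm, under the condition $\theta>q/(q+1)$. We show that this threshold is sharp for the last iterate, whereas the sharp threshold for the other two is $(q-1)_+/(q+1)$. Between the two thresholds, averaging is consistent while the risk of the last iterate can be unbounded. For the hinge loss, we show that the extra logarithm in their last iterate bound is necessary. For $\theta<1/2$ it appears in the misclassification risk, at their stopping time and with high probability, on problems with bounded label noise and a risk minimizer of bounded norm.

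## 1 Introduction

Stopping an optimization method early is a simple way to regularize a learning problem, since a single run provides estimators of every complexity. For the square loss this idea is well understood, see e.g. [1]. Lin, Rosasco and Zhou [2] extended it to general convex losses by means of the subgradient method. Their analysis does not require a Lipschitz loss. It only asks that the derivative grow at most like $|a|^q$.

The subgradient method need not decrease its objective, so one usually returns an average of the iterates, or the best of them. A main conclusion of [2] is that this precaution is essentially unnecessary. With step sizes $\eta_1t^{-\theta}$, their bounds for the three estimators require the same condition $\theta>q/(q+1)$ and differ at most by a logarithmic factor.

In this paper we determine whether this condition and this logarithm can be removed. For the last iterate, neither can. For the averaged and best iterates, the condition can be weakened to $\theta>(q-1)_+/(q+1)$, and this threshold cannot be lowered. As a consequence, for every $q>0$ the last iterate can be worse than the average by a power of the number of iterations. For the hinge loss it can be worse by a logarithm.

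Logarithmic lower bounds for the last iterate are known in convex optimization [3, 4, 5]. Here the objective is an empirical risk built from a random sample, and the error is measured on new data. Our construction is therefore designed to be stable under sampling.

Section 2 describes the setting and the algorithm. Section 3 states the results and compares them with earlier work. The upper bounds are proved in Section 4, and the lower bounds in Sections 5 and 6.

## 2 Learning Algorithm

### 2.1 Problem Statement

Let $X$ be a separable metric space, $Y\subseteq\mathbb R$, and $\rho$ a probability measure on $X\times Y$. Let $V:Y\times\mathbb R\to[0,\infty)$ be measurable and convex in its second argument, with left derivative $V'_-$. For an i.i.d. sample $\mathbf z=\{(x_j,y_j)\}_{j=1}^m$ from $\rho$, set
$$\mathcal E(f)=\int V(y,f(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{j=1}^mV(y_j,f(x_j)).$$
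We assume that $\mathcal E$ has a minimizer $f_\rho^V$ among measurable functions, and write $\operatorname{ex}(f)=\mathcal E(f)-\mathcal E(f_\rho^V)$ for the excess risk. Let $K$ be a reproducing kernel on $X$, with Hilbert space $\mathcal H_K$ and balls $B_R=\{f:\|f\|_K\le R\}$. A *problem* is a triple $(\rho,V,K)$.

### 2.2 The Subgradient Method with Early Stopping

Throughout, $\eta_t=\eta_1t^{-\theta}$ with $0<\theta<1$, and $S_t=\sum_{k\le t}\eta_k$. The iteration of [2] is
$$f_1=0,\qquad f_{t+1}=f_t-\eta_tg_t,\qquad g_t=\frac1m\sum_{j=1}^mV'_-(y_j,f_t(x_j))K_{x_j}.\tag{2.1}$$
We compare three estimators: the last iterate $f_T$, the average $a_T=S_T^{-1}\sum_{t\le T}\eta_tf_t$, and the best iterate $b_T$, which minimizes $\mathcal E_{\mathbf z}$ among $f_1,\dots,f_T$.

## 3 Main Results with Discussions

### 3.1 Assumptions

The constants in the first assumption are set to one, which can be arranged by rescaling $K$, $V$ and $\eta_1$.

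**Assumption 3.1.** For some $q\ge0$ and all $x,y,a$,
$$K(x,x)\le1,\qquad V(y,0)\le1,\qquad |V'_-(y,a)|\le1+|a|^q.$$

**Assumption 3.2.** For some $\beta\in(0,1]$ and $c_\beta>0$,
$$\mathcal D(\lambda):=\min_{f\in\mathcal H_K}\{\operatorname{ex}(f)+\lambda\|f\|_K^2\}\le c_\beta\lambda^\beta\qquad\forall\lambda>0.$$

In [2] it is also assumed that $f_\rho^V$ is bounded, that for some $\tau\in[0,1]$
$$\int\big(V(y,f(x))-V(y,f^V_\rho(x))\big)^2d\rho\le c_\tau R^{2+q-\tau}\operatorname{ex}(f)^\tau\qquad\forall R\ge1,\ f\in B_R,\tag{3.1}$$
and that a capacity condition holds with an exponent $\zeta\in(0,2)$. The latter is implied by the covering number bound
$$\log\mathcal N(B_1,\epsilon,\|\cdot\|_\infty)\le c_\zeta\epsilon^{-\zeta}\qquad\forall\epsilon>0.\tag{3.2}$$
Our upper bound does not use these conditions. The examples in Theorems 3.4 and 3.6 satisfy them with $f_\rho^V\equiv1$, $\tau=1$ and every $\zeta$, with constants independent of $T$ and $m$.

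### 3.2 Finite Sample Bounds for General Convex Loss Functions

Define
$$\nu=\theta-\tfrac12(q-1)_+(1-\theta).$$
Then $\nu>0$ if and only if $\theta>(q-1)_+/(q+1)$.

**Theorem 3.3.** *Let Assumption 3.1 hold, with $\nu>0$ and $\eta_1\le(1-\theta)/6$. For $0<\delta<1$ put*
$$\Xi_t=\mathcal D(t^{\theta-1})+t^{\theta-1}\sum_{k\le t}k^{-\theta-\nu}+T^{(1-\theta)(q+1)/2}\sqrt{\frac{\log(2/\delta)}m}.$$
*With confidence $1-\delta$, for all $2\le t\le T$,*
$$\max\{\operatorname{ex}(a_t),\operatorname{ex}(b_t)\}\le C\,\Xi_t,\qquad \operatorname{ex}(f_t)\le C\,\Xi_t+C\,t^{q(1-\theta)-\theta}\,\Xi_t^{\,q}\log t,$$
*where $C$ depends only on $q,\theta,\eta_1$.*

The corresponding bound for $a_t$ and $b_t$ in [2, Lemma 4.6] has $\theta-q(1-\theta)$ in place of $\nu$. In particular, for $q\le1$ the growth of the loss has no effect on the computational error of these two estimators.

For the lower bounds, let $q>0$, $Y=(0,\infty)$ and
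$$V_q(y,a)=\begin{cases}y(1-a)_+,&y\le1,\\ \big(|a|^{q+1}-y^{q+1}\big)_+/(q+1),&y>1.\end{cases}$$
This loss satisfies Assumption 3.1. It is built so that it can be steep at points where its value is small.

**Theorem 3.4.** *Let $q>0$, $\eta_1>0$ and $V=V_q$.*

*(i) Let $0<\beta<1$. There are $c,C>0$, depending only on $q,\beta,\theta,\eta_1$, such that for every $T\ge C$ some problem on three points satisfies Assumptions 3.1 and 3.2 with $c_\beta=2$ and has the following property. If $m\ge C\log(2/\delta)$, then with confidence $1-\delta$ there is an index $t$ with $|t-T|\le CT\sqrt{\log(2/\delta)/m}$ such that*
$$\operatorname{ex}(f_t)\ge c\,T^{q(1-\beta)(1-\theta)-\theta},\qquad \min\{\operatorname{ex}(f_t),\operatorname{ex}(a_t),\operatorname{ex}(b_t)\}\ge c\,T^{-\beta(1-\theta)}.$$

*(ii) Let $\theta<(q-1)/(q+1)$. Some problem on two points satisfies Assumptions 3.1 and 3.2 with $\beta=1$ and has the following property. With confidence $1-2e^{-m/8}$, the excess risks of $f_t$, $a_t$ and $b_t$ are at least $1/4$ for every $t$.*

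Part (ii) applies to every stopping rule, including data dependent ones. In part (i) we have $t=T$ once $T/\sqrt m$ is small, and this gives matching bounds. Call an estimator *consistent* if its excess risk tends to zero in probability on every problem satisfying Assumption 3.1 with the given $q$ and Assumption 3.2 with some $\beta,c_\beta$.

**Corollary 3.5.** *Let $q>0$ and $\eta_1\le(1-\theta)/6$. Let $T=T(m)\to\infty$ with $T=o(\sqrt m)$.*

*(i) The last iterate is consistent if and only if $\theta\ge q/(q+1)$. Below this threshold there is a single problem on which $\operatorname{ex}(f_T)\to\infty$ in probability along a sequence of sample sizes.*

*(ii) The averaged and best iterates are consistent if $\theta>(q-1)_+/(q+1)$, and are not consistent if $\theta<(q-1)_+/(q+1)$.*

*(iii) Fix $\beta<1$, $c_\beta\ge2$ and a confidence level, and suppose $\nu\ge\beta(1-\theta)$. The worst-case excess risk of $a_T$ and of $b_T$ is of order $T^{-\beta(1-\theta)}$. Up to a factor $\log T$, that of $f_T$ is of order*
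$$T^{-\beta(1-\theta)}+T^{q(1-\beta)(1-\theta)-\theta}.$$

For example, if $q=1$, $\theta=1/3$ and $\beta=1/4$, the average has excess risk $O(T^{-1/6})$, while that of the last iterate can be of order $T^{1/6}$. Polynomial gaps also occur in the range covered by [2]. For $q=\beta=1/2$ and $\theta=2/5$, the two orders are $T^{-3/10}$ and $T^{-1/4}$.

### 3.3 Classification with the Hinge Loss

Let $Y=\{\pm1\}$ and $V(y,a)=(1-ya)_+$, so that $q=0$. Write $\mathcal R(f)$ for the misclassification risk of $\operatorname{sign}f$ and $\mathcal R^*$ for the Bayes risk. Recall that $\mathcal R(f)-\mathcal R^*\le\operatorname{ex}(f)$ [6].

**Theorem 3.6.** *Let $0<\theta\le1/2$ and $\eta_1>0$. There is $c>0$ such that for every sufficiently large $T$ there is a problem with the hinge loss and the following properties.*

*(a) We have $K(x,x)\le1$ and $\rho(1|x)\ge9/16$ for all $x$, and $\mathcal D(\lambda)\le16\lambda$. Conditions (3.1) and (3.2) hold for all $\tau$ and $\zeta$, with constants independent of $T$.*

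*(b) For every $m\ge\sqrt T$, with confidence $1-1/m$,*
$$\operatorname{ex}(f_T)\ge c\,T^{-\theta}\log T.$$
*If $\theta<1/2$, then on the same event $\mathcal R(f_T)-\mathcal R^*\ge c\,T^{-\theta}\log T$.*

For $\beta=1$ and $\theta\le1/2$, the stopping rule of [2] is
$$T=\lceil m^\gamma\rceil,\qquad \gamma=\frac2{(1+\theta)(2-\tau+\zeta\tau/2)}<2.$$
For small $\eta_1$ and fixed confidence, they prove $\operatorname{ex}(f_T)=O(m^{-\theta\gamma}\log m)$ [2, Corollary 3.6]. When $\theta<1/2$, they prove the bound $O(m^{-\theta\gamma})$ for $a_T$ and $b_T$ [2, Theorem 3.7].

Since $\gamma<2$, Theorem 3.6 applies to this stopping rule. Thus, for $\beta=1$, **the bound $m^{-\theta\gamma}\log m$ is attained for every $\tau$ and $\zeta$**. For $\theta<1/2$, the excess misclassification risk of the last iterate can exceed those of the other two estimators by a factor of order $\log m$.

### 3.4 Comparison with Earlier Results

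The rates of [2] were improved in [7] under a Hölder condition on $V'$, and in [8] for smooth Lipschitz losses. Lipschitz losses are also treated in [9], and the case $q=1$ is treated in [10] with steps of order $T^{-1/2}$. A common tool in this literature is a self-bounding inequality, which controls $|V'|$ by $V$ [7, 11]. No such inequality follows from Assumption 3.1, as $V_q$ shows. Lemma 4.1 below is a substitute, with $aV'(y,a)$ in place of $V(y,a)$. We know of no earlier sharp threshold under the growth condition.

For convex Lipschitz optimization, the last iterate bound $\log T/\sqrt T$ of [12] was shown to be tight by Harvey, Liaw, Plan and Randhawa [3]. Exact rates for constant steps are given in [4], and the dependence on the dimension in [5]. These lower bounds use a maximum of affine functions, with exactly specified subgradients. By [13], no step size sequence chosen without knowledge of $T$ avoids a polylogarithmic loss. For the one-pass stochastic method, see [14, 15].

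These results give no lower bound on the test error of the batch method (2.1). In Theorem 3.6 the objective is an average of hinge losses of bounded inputs, its weights are random, and the regularity constants stay bounded as $T$ grows.

Our proof shares two devices with [5], namely stages of geometrically decreasing length and a prescribed Gram matrix. That fast oscillations can cause a slow drift is also familiar from work on the edge of stability [16]. The new ingredient is an oscillation with two stable amplitudes, which drives all the stages using the same data points.

## 4 Computational Error and Upper Bounds

### 4.1 Bounds on Iterates

**Lemma 4.1.** *Under Assumption 3.1, $P_t:=\langle g_t,f_t\rangle_K+3\ge2$ and*
$$\|g_t\|_K^2\le2\max\{1,\|f_t\|_K\}^{(q-1)_+}P_t.$$

*Proof.* Let $s=V'_-(y,a)$. By convexity, $sa\ge V(y,a)-V(y,0)\ge-1$. If $|s|\le2$, then $s^2\le2(sa+3)$.

If $|s|>2$, then $q>0$ and $|a|>1$. Since $V'_-(y,\cdot)$ is nondecreasing and $|V'_-(y,0)|\le1$, the numbers $s$ and $a$ have the same sign. Hence $s^2\le2|a|^q|s|=2|a|^{q-1}sa$.

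Apply these bounds with $y=y_j$ and $a=f_t(x_j)$, noting that $|a|\le\|f_t\|_K$. Average over $j$, and use that $\|g_t\|_K^2$ is at most the average of $s^2$. ∎

**Lemma 4.2.** *Under the assumptions of Theorem 3.3, for all $t$,*
$$\|f_{t+1}\|_K^2\le t^{1-\theta},\qquad Q_t:=\sum_{k\le t}\eta_k^2\|g_k\|_K^2\le\sum_{k\le t}k^{-\theta-\nu}.$$

*Proof.* Suppose $\|f_k\|_K^2\le k^{1-\theta}$ for all $k\le t$, as is the case for $t=1$. Lemma 4.1 gives $\eta_k\|g_k\|_K^2\le2\eta_1k^{-\nu}P_k\le P_k$, so
$$\|f_{k+1}\|_K^2=\|f_k\|_K^2-2\eta_k(P_k-3)+\eta_k^2\|g_k\|_K^2\le\|f_k\|_K^2-\eta_kP_k+6\eta_k.$$
Summing gives
$$\|f_{t+1}\|_K^2+\sum_{k\le t}\eta_kP_k\le6S_t\le t^{1-\theta},$$
which completes the induction. Since $k^{-\nu}$ is decreasing, summation by parts yields
$$Q_t\le2\eta_1\sum_{k\le t}k^{-\nu}\eta_kP_k\le12\eta_1\sum_{k\le t}k^{-\nu}\eta_k.$$
Finally, $12\eta_1^2\le1$. ∎

### 4.2 Deriving the Finite Sample Bounds

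*Proof of Theorem 3.3.* Let $R=T^{(1-\theta)/2}$. On $[-R,R]$ the loss is $2R^q$-Lipschitz and bounded by $3R^{q+1}$. The standard Rademacher bound for kernel classes [17] gives, with confidence $1-\delta$ and an absolute constant $C_0$,
$$\Delta:=\sup_{f\in B_R}|\mathcal E(f)-\mathcal E_{\mathbf z}(f)|\le C_0R^{q+1}\sqrt{\log(2/\delta)/m}.$$
For $i\le T$ set $\xi_i=\mathcal E_{\mathbf z}(f_i)-\mathcal E(f_\rho^V)+\Delta$. By Lemma 4.2, $\xi_i\ge\operatorname{ex}(f_i)\ge0$. We use the basic subgradient inequality
$$\|f_{i+1}-f\|_K^2+2\eta_i\big(\mathcal E_{\mathbf z}(f_i)-\mathcal E_{\mathbf z}(f)\big)\le\|f_i-f\|_K^2+\eta_i^2\|g_i\|_K^2.\tag{4.1}$$

*Step 1: Averaged and best iterates.* Let $f$ attain $\mathcal D(\lambda)$ for $\lambda=t^{\theta-1}$. Then $\|f\|_K^2\le t^{1-\theta}\mathcal D(\lambda)$, and $f\in B_R$ because $\mathcal D\le\mathcal E(0)\le1$. Summing (4.1) gives, for $k\le t$,
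$$\|f_{k+1}-f\|_K^2+2\sum_{i\le k}\eta_i\xi_i\le\|f\|_K^2+Q_t+2S_t(\mathcal D(\lambda)+2\Delta)\le Ct^{1-\theta}\Xi_t.\tag{4.2}$$
Both $\operatorname{ex}(a_t)$ and $\operatorname{ex}(b_t)$ are at most $S_t^{-1}\sum_{i\le t}\eta_i\xi_i$, and $S_t\ge\eta_1t^{1-\theta}$. This proves the first bound.

*Step 2: Last iterate.* By (4.2) and $t^{1-\theta}\Xi_t\ge1$, we have $\|g_i\|_K^2\le\Gamma:=C(t^{1-\theta}\Xi_t)^q$ for $i\le t$. As in [2, 12], write
$$\eta_t\xi_t=\frac1t\sum_{i\le t}\eta_i\xi_i+\sum_{k=1}^{t-1}\frac1{k(k+1)}\sum_{i=t-k}^t(\eta_i\xi_i-\eta_{t-k}\xi_{t-k}).$$
Since $\eta_i\le\eta_{t-k}$ and $\xi_{t-k}\ge0$, the inner sum is at most $\sum_{i=t-k}^t\eta_i(\xi_i-\xi_{t-k})$. By (4.1) with $f=f_{t-k}$, this is at most $\frac12\sum_{i=t-k}^t\eta_i^2\|g_i\|_K^2$. We bound it by $2(k+1)\eta_t^2\Gamma$ for $k\le t/2$, and by $Q_t/2$ otherwise. Therefore
$$\eta_t\xi_t\le Ct^{-\theta}\Xi_t+2\eta_t^2\Gamma(1+\log t)+Q_t/t.$$
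Dividing by $\eta_t$ proves the second bound. ∎

## 5 Lower Bounds under the Growth Condition

Both examples use the linear kernel on a subset of the unit ball of $\mathbb R^3$, so (3.2) holds. The function $f_\rho^V\equiv1$ has zero loss. The loss is at most $3R^{q+1}$ on $B_R$, so (3.1) holds with $\tau=1$.

### 5.1 The Last Iterate

One input pushes the iterate slowly towards the steep parts of the losses at two other inputs. The first contact with one of them throws the iterate far into the other.

*Proof of Theorem 3.4(i).* Let $S=(S_{T-3}+S_{T-2})/2$, $\ell=S^{(1-\beta)/2}$ and $R=\ell/9$. Give mass $1/3$ to each of
$$x_0=(1/\ell,0,0),\qquad x_\pm=\tfrac13(1,\pm2,1),$$
with labels $y_0=S^{-\beta}$, $y_+=R$ and $y_-=R+\eta_T$. For large $T$ we have $y_0\le1<R$. Note that $\langle x_+,x_-\rangle=-2/9$. The vector $(\ell,0,-\ell)$ has zero risk and $\mathcal E(0)\le S^{-\beta}$, so
$$\mathcal D(\lambda)\le\min\{S^{-\beta},2\lambda S^{1-\beta}\}\le(2\lambda)^\beta.$$

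By Hoeffding's inequality, with confidence $1-\delta$ the empirical masses $\mu_0,\mu_\pm$ are within $\Delta=O(\sqrt{\log(2/\delta)/m})$ of $1/3$. This is the only property of the sample that we use. By the condition on $m$, we may assume that $\Delta$ is small.

Let $t_*$ be the first $t$ with $3\mu_0S_{t-1}>S$. Before this time only $x_0$ contributes to the subgradient. Hence, for $t\le t_*$,
$$f_t(x_0)=\mu_0S_{t-1}/S,\qquad f_t(x_\pm)=3\mu_0R\,S_{t-1}/S.$$
Since $S$ is the midpoint of $S_{T-3}$ and $S_{T-2}$, and $S/(3\mu_0)=S+O(\Delta T\eta_T)$, we have $|t_*+1-T|=O(\Delta T)$. In particular, the step sizes near $t_*$ are within a factor $2$ of $\eta_T$.

As $R/S\to0$, for large $T$ we have $R<f_{t_*}(x_\pm)\le R+\eta_T$. Thus $x_+$ contributes to $g_{t_*}$ and $x_-$ does not. It follows that
$$f_{t_*+1}(x_-)\ge R+\tfrac29\mu_+\eta_{t_*}R^q\ge R+\eta_TR^q/36.$$
The loss at $x_-$ has slope at least $R^q$ beyond $y_-$. Since $R\to\infty$,
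$$\operatorname{ex}(f_{t_*+1})\ge\tfrac13\eta_TR^q(R^q/36-1)\ge c\,T^{q(1-\beta)(1-\theta)-\theta}.$$

Finally, $\langle x_+,x_0\rangle>0$, so all iterates up to time $t_*+1$ take a value at most $1/2$ at $x_0$. Every convex combination of them therefore has risk at least $S^{-\beta}/6$. ∎

### 5.2 Weighted Average and Best Iterate

*Proof of Theorem 3.4(ii).* Let $R$ be large in terms of $q,\theta,\eta_1$, and let $\ell=100R$. Give mass $1/2$ to $x_0=(1/\ell,0,0)$ with label $1$, and to $x_1=\frac12(1,\sqrt3,0)$ with label $R$. The vector $\ell(1,-1/\sqrt3,0)$ has zero risk, so Assumption 3.2 holds with $\beta=1$. With confidence $1-2e^{-m/8}$, both empirical masses are at least $1/4$.

Let $f$ be $f_t$ or $a_t$. Then $f=\alpha x_0+\alpha'x_1$ with $\alpha\le S_t$. If $\mathcal E(f)<1/4$, then $f(x_0)>1/2$ and $|f(x_1)|<2R$. Since $f(x_0)-f(x_1)/(2\ell)=3\alpha/(4\ell^2)$, a risk below $1/4$ requires
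$$S_t>\ell^2/2\qquad\text{and}\qquad|f(x_1)|<2R.\tag{5.1}$$

Let $t_*$ be the first time with $f_t(x_1)>R$. Up to this time $f_t(x_1)=\mu_0S_{t-1}/(2\ell)$, so $\ell^2/50\le S_{t_*}\le\ell^2/10$. As $S_{2t_*}\le2S_{t_*}$, condition (5.1) fails for $t\le2t_*$.

Moreover, $t_*$ is of order $R^{2/(1-\theta)}$, and $q-1>2\theta/(1-\theta)$ by assumption. Hence $\eta_{t_*}R^{q-1}\ge24$ for large $R$. Put $A_t=|f_t(x_1)|$. If $t\ge t_*$, $A_t>R$ and $\eta_tA_t^{q-1}\ge24$, then
$$A_{t+1}\ge\eta_tA_t^q/4-A_t-\eta_1\ge4A_t.$$
The same conditions then hold at time $t+1$, because $4^{q-1}\ge(1+1/t_*)^\theta$. Thus $A_t\ge4^{t-t_*}R$ and $\eta_{t+1}A_{t+1}\ge3\eta_tA_t$ for all $t\ge t_*$. For $t>2t_*$ we obtain $A_t>2R$ and
$$|a_t(x_1)|\ge\frac{\eta_tA_t}{2S_t}-R\ge\frac{(1-\theta)2^t}{2t}R-R>2R.$$
So (5.1) fails for every $t$. The claim for $b_t$ follows because $b_t$ is one of the iterates. ∎

### 5.3 The Thresholds

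*Proof of Corollary 3.5.* Since $\mathcal D\le1$, we may assume $\beta<1$. We have $(1-\theta)(q+1)/2\le1-\nu$. So, if $\nu>0$ and $T=o(\sqrt m)$, then
$$\Xi_T=O\big(T^{-\min\{\beta(1-\theta),\nu\}}\big).$$
Theorem 3.3 now gives all the positive statements. Theorem 3.4 gives the lower bounds in (ii) and (iii).

It remains to construct the single problem in (i). Let $\theta<q/(q+1)$, and choose $\beta>0$ with $q(1-\beta)(1-\theta)>\theta$. For $j\ge1$, take the example of Section 5.1 for the step sizes $2^{-j}\eta_t$ and the time $T(m_j)$. Place these examples in mutually orthogonal subspaces of $\ell_2$, and give the $j$-th one mass $2^{-j}$. The resulting problem satisfies
$$\mathcal D(\lambda)\le\sum_j2^{-j}(2^{j+1}\lambda)^\beta=O(\lambda^\beta).$$

The iteration decouples over the subspaces. In the $j$-th one it is the iteration of Section 5.1, with the empirical masses multiplied by $2^j$. Choose $m_j$ increasing so fast that, with confidence $1-1/j$, we have $t_*+1=T(m_j)$ in this subspace and its contribution to the risk exceeds $j$. This is possible because $T(m)\to\infty$ and $T(m)=o(\sqrt m)$. ∎

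## 6 Lower Bound for the Hinge Loss

The example has one fast coordinate and $n+1$ slow ones, with $n$ of order $\log T$. The fast coordinate oscillates with period two. In suitable units, its peaks have two stable heights, $8$ and $7$.

The higher oscillation pushes a linear form $\chi$ of the slow coordinates upwards, and persists until $\chi$ reaches $8$. The lower one pushes $\chi$ downwards, and persists until $\chi$ reaches $7$. Each sweep of $\chi$ raises a new slow coordinate from $0$ to $1$, and this adds a fixed multiple of $\eta_T$ to the risk. The decay of the step size starts the sweeps shortly before time $T$.

### 6.1 Geometry of the Slow Coordinates

For $v=(v^0,\dots,v^n)\in\mathbb R^{n+1}$, with standard basis $e_0,\dots,e_n$, let
$$\chi(v)=8v^0+\sum_{j=1}^n(-1)^jv^j,\qquad\psi_k(v)=(-1)^k\chi(v)-\frac12\sum_{j=0}^nv^j.$$
Let $\Lambda=10^4$, and define a symmetric bilinear form by
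$$\langle e_j,e_k\rangle=\Lambda^{-k}\psi_k(e_j),\qquad j\le k.$$
Let $\Phi$ be the family of affine functions
$$-v^j\ \ (0\le j\le n),\qquad v^j-2v^{j-1}\ \ (1\le j\le n),\qquad v^0-1,\qquad-\chi(v),\qquad\frac{\chi(v)}{8.25}-1.$$
Let $\mathcal C=\{v:\phi(v)\le0\text{ for all }\phi\in\Phi\}$. This polytope contains $0$ and $e_0$.

**Lemma 6.1.** *The form $\langle\cdot,\cdot\rangle$ is an inner product. Its norm has the following properties.*

*(a) $\|v\|/3\le\|v\|_1\le3\cdot100^n\|v\|$, and $\mathcal C$ has diameter at most $6\cdot2^n$.*

*(b) $\operatorname{dist}(v,\mathcal C)\le12\cdot2^n\sum_{\phi\in\Phi}\phi(v)_+$.*

*(c) $\psi_0(e_0-v)\ge\|v-e_0\|/18$ for $v\in\mathcal C$.*

*(d) If $k\ge1$, $v\in\mathcal C$ and $\bar v^j=0$ for all $j>k$, then $\Lambda^k\langle e_k,v-\bar v\rangle\ge\psi_k(v-\bar v)$.*

*Proof.* The matrix $(100^{j+k}\langle e_j,e_k\rangle)$ has diagonal entries at least $1/2$. The absolute values of the other entries in each row sum to at most $17/99<1/4$. Hence the form is positive definite, and $|v^j|\le2\cdot100^j\|v\|$. Also $\|e_j\|\le3$, and $0\le v^j\le2^j$ on $\mathcal C$. This proves (a).

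Every $\phi\in\Phi$ is at most $-1/2$ at $v_\circ=(\frac12,\dots,\frac12)$. If $s=\max_\phi\phi(v)>0$, then $v'=(v+2sv_\circ)/(1+2s)$ lies in $\mathcal C$, and $v-v'=2s(v'-v_\circ)$. This proves (b).

Set $v^{n+1}=0$. Then
$$\psi_0(e_0-v)=7.5(1-v^0)+\sum_{j\text{ odd}}\big(\tfrac32v^j-\tfrac12v^{j+1}\big).$$
On $\mathcal C$ each term of the sum is at least $(v^j+v^{j+1})/6$. Together with (a), this gives (c).

The linear form $\Lambda^k\langle e_k,\cdot\rangle-\psi_k$ vanishes at $e_0,\dots,e_k$. For $j>k$ its value at $e_j$ is $(1-\Lambda^{k-j})(\frac12-(-1)^{j+k})$. This is at least $1$ if $j-k$ is odd, and at least $-1/2$ otherwise. Since $v^j-v^{j+1}/2\ge0$ on $\mathcal C$, pairing consecutive indices proves (d). ∎

### 6.2 The Learning Problem

Let $\vartheta=\theta$ if $\theta<1/2$, and $\vartheta=1/4$ if $\theta=1/2$. Set
$$\varepsilon=T^{-\min\{\vartheta,\,1/2-\vartheta\}/24},\qquad N=\varepsilon T,\qquad M=2T^{\vartheta-\theta},\qquad n=\lfloor c_1\log T\rfloor,$$
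$$t_0=T-\Big\lfloor N\Big(\sum_{k=1}^{n-1}\Lambda^{-k}+\tfrac12\Lambda^{-n}\Big)\Big\rfloor,\qquad p=\frac1{70},\qquad h=p\,\eta_{t_0},\qquad r_t=\frac{\eta_t}{\eta_{t_0}}.$$

We write $O^*(s)$ for a quantity bounded in absolute value by $CA^ns$, where $A$ is an absolute constant and $C$ depends only on $\theta,\eta_1$. The proof uses finitely many constants $A$, none of which depends on $c_1$. We fix $c_1>0$ so small that $A^n\le\varepsilon^{-1/4}$ for all of them. In particular, $O^*(\sqrt\varepsilon)=o(1)$ as $T\to\infty$. Note that $h$, $h/M$ and $1/N$ are all $O(\varepsilon^6)$.

Let $\Phi'$ consist of $\Phi$ and the coordinate functions $v^0,\dots,v^n$. Put $L_\phi=1000^n$ for $\phi\in\Phi$, and $L_\phi=1/2$ for the coordinate functions. Write each $\phi\in\Phi'$ as $\phi^\circ-c_\phi$, with $\phi^\circ$ linear and $c_\phi\in\{0,1\}$.

The space $\mathcal H_K$ consists of the pairs $f=(w,v)\in\mathbb R\times\mathbb R^{n+1}$, with
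$$\|f\|_K^2=w^2+Nh^2\|v\|^2.$$
The inputs are the following linear functionals on this space, and $K$ is their inner product.

| Input $x$ | Value $f(x)$ | Mass with label $+1$ | Mass with label $-1$ |
|---|---|---|---|
| anchor | $w$ | $18p$ | $14p$ |
| probe | $w-h\chi(v)$ | $4p$ | $3p$ |
| ramp, with $\xi$ uniform on $(0,21]$ | $w/(1-h\xi)$ | $28p$ in total | $0$ |
| $x_\phi$, for $\phi\in\Phi'$ | $(1+Mc_\phi)w-M\phi^\circ(v)$ | $phL_\phi/M$ | $0$ |
| idle point | $2w$ | the remainder, $3p-o(1)$ | $0$ |

*Proof of Theorem 3.6(a).* The coefficient of $w$ in each input lies in $[1,3]$. The $v$-component has norm $O^*(M/(h\sqrt N))=O^*(\varepsilon)$, which is at most $\sqrt\varepsilon$ for large $T$. Hence $K(x,x)\le16$, and
$$\log\mathcal N(B_1,\epsilon,\|\cdot\|_\infty)\le\log(1+C/\epsilon)+(n+1)\log(1+C\sqrt\varepsilon/\epsilon).$$
This gives (3.2) uniformly in $T$, since $n\varepsilon^{\zeta/2}$ is bounded for every $\zeta>0$.

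We have $\rho(1|x)\ge9/16$, so we may take $f_\rho^V\equiv1$. The function $(w,v)=(1,0)$ has norm one and zero excess risk.

At the anchor and the probe, the conditional excess risk of a value $a$ is at least $|a-1|/8$. At all other inputs $f_\rho^V$ has zero loss. Since $|f(x)-1|=O(R)$ on $B_R$, (3.1) follows for $\tau=1$. It follows for smaller $\tau$ because $\operatorname{ex}(f)=O(R)$.

Replacing $K$ by $K/16$ and $\eta_1$ by $16\eta_1$ leaves the iterates unchanged and gives the normalization in (a). As $\eta_1$ is arbitrary, we continue with the unscaled kernel. ∎

From now on we work on the following event.

- Every atom of $\rho$ has empirical mass within a factor $1\pm\varepsilon^6$ of its mass.
- For every $s$, the empirical mass of the ramp points with $\xi\le s$ is within $\varepsilon^6$ of their mass.

There are $O(n)$ atoms, each of mass at least $cT^{-\vartheta}$. For $m\ge\sqrt T$ we have $mT^{-\vartheta}\varepsilon^{12}\ge m^{1/2-\vartheta}$. By the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, the event has probability at least $1-1/m$ for large $T$.

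### 6.3 Bounds on Iterates

Write $f_t=(1+u_t,v_t)$ and $U_t=u_t/h$. Call a labelled point *active* if it contributes to $g_t$. For label $+1$ this means $f_t(x)\le1$, and for label $-1$ it means $f_t(x)>-1$.

**Lemma 6.2.** *For all $t\le2T$,*
$$|U_t|=O(r_t),\qquad\|v_{t+1}-v_t\|=O^*(r_t/N),\qquad\operatorname{dist}(v_t,\mathcal C)=O^*(\varepsilon^2).$$

*Proof.* From the table, $u_{t+1}-u_t$ is negative if $u_t>0$ and positive if $u_t\le0$. Its size is between $p\eta_t/2$ and $3\eta_t$. Hence
$$|u_{t+1}|\le\max\{|u_t|-p\eta_t/2,\ 3\eta_t\}.$$
Since $\eta_{t+1}/\eta_t\to1$, the inequality $|u_t|\le6\eta_t$ propagates once $t$ exceeds a constant. Since $\sum\eta_t=\infty$, it is reached after a bounded number of further steps. This proves the first claim.

The point $x_\phi$ is active if and only if $\phi(v_t)\ge(1/M+c_\phi)u_t$, and this threshold is $O(r_t\varepsilon^6)$. By (2.1), for every $y\in\mathbb R^{n+1}$,
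$$\frac N{r_t}\langle v_{t+1}-v_t,y\rangle=\omega_t\chi(y)-\sum_{x_\phi\text{ active}}\hat L_\phi\,\phi^\circ(y).$$
Here $\hat L_\phi=L_\phi(1+O(\varepsilon^6))$. The number $p\omega_t$ is the active empirical mass at the probe with label $-1$, minus that with label $+1$. In particular $|\omega_t|\le5$, and the second claim follows.

For real $a,b,s$ we have $\mathbf 1_{a\ge s}(a-b)\ge a_+-b_+-|s|$. Thus, for every $v'$,
$$\frac N{r_t}\langle v_{t+1}-v_t,v'-v_t\rangle\ge\omega_t\chi(v'-v_t)+\sum_{\phi\in\Phi'}\hat L_\phi\big(\phi(v_t)_+-\phi(v')_+\big)-O^*(r_t\varepsilon^6).\tag{6.1}$$

Let $v'$ be the projection of $v_t$ onto $\mathcal C$, and let $d_t=\|v_t-v'\|$. By Lemma 6.1(b), the terms with $\phi\in\Phi$ sum to at least $500^nd_t/24$. By Lemma 6.1(a), the probe and coordinate terms sum to at least $-123\cdot100^nd_t$. For large $T$ the total is nonnegative. Therefore
$$d_{t+1}^2\le\|v_{t+1}-v'\|^2\le d_t^2+O^*(r_t^2\varepsilon^6/N).$$
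We have $d_1=0$, and $\sum_{t\le2T}r_t^2=O(T\log T)$ because $\theta\le1/2$. Hence $d_t^2=O^*(\varepsilon^5\log T)=O^*(\varepsilon^4)$. ∎

In particular, $-o(1)\le\chi(v_t)\le8.25+o(1)$ for all $t\le2T$.

### 6.4 The Fast Oscillation

Let $t_1$ be the first time with $r_t\le9/8$. Set
$$I=[t_1,T+N],\qquad J=[t_1,t_1+\sqrt\varepsilon\,T].$$
On $I$ we have $1-o(1)\le r_t\le9/8$ and $r_{t+1}=r_t+O(1/T)$. On $J$ we have $r_t=9/8-o(1)$.

**Lemma 6.3.** *There is $t_2=t_1+O(1)$ with the following properties. Call the times $t_2,t_2+2,\dots$ in $I$ peaks. Call a peak high if $U_t>\chi(v_t)$, and low otherwise. Let $P(r)=17r-9$ and $\psi=\psi_0$ at a high peak, and let $P(r)=13r-6$ and $\psi=\psi_1$ at a low peak. Then, at every peak,*
$$U_{t+2}-P(r_t)=-\big(\tfrac43r_t-1\big)\big(U_t-P(r_t)\big)+O^*(\varepsilon^6),\tag{6.2}$$
$$\langle v_{t+2}-v_t,v'-v_t\rangle\ge\frac{2r_t}N\big(\psi(v'-v_t)-O^*(\varepsilon^6)\big)\qquad\forall v'\in\mathcal C.\tag{6.3}$$
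*Moreover, all peaks in $J$ are high.*

*Proof.* For $t_1\le t\le2T$, Lemma 6.2 shows that both negative labels are active and the idle point is not. A ramp point is active if and only if $\xi\le-U_t$. The points $x_\phi$ have total mass $O^*(\varepsilon^6)$. Hence
$$U_{t+1}=U_t+r_t\Big(-17+18\cdot\mathbf 1_{U_t\le0}+4\cdot\mathbf 1_{U_t\le\chi(v_t)}+\tfrac43\min\{(-U_t)_+,21\}\Big)+O^*(\varepsilon^6).\tag{6.4}$$

Suppose that $t\in I$ and $U_t\in[1,16]$. Up to the error term, $U$ decreases by $17r_t$ if $U_t>\chi(v_t)$. Otherwise $U_t\le8.3$, and $U$ decreases by $13r_t$. In both cases $U_{t+1}\in[-19,-1/2]$, so $U_{t+1}\le\chi(v_{t+1})$ and
$$U_{t+2}=\big(\tfrac43r_t-1\big)|U_{t+1}|+5r_t+O^*(\varepsilon^6)\in[1,16].$$
Substituting the value of $U_{t+1}$ gives (6.2).

Up to $O(\varepsilon^6)$, the pair $(\omega_t,\omega_{t+1})$ is $(3,-1)$ in the first case and $(-1,-1)$ in the second. For $v'\in\mathcal C$, the terms of (6.1) with $\phi\in\Phi$ are nonnegative, and $(v_t^j)_+-(v'^j)_+\ge v_t^j-v'^j$. Add (6.1) at times $t$ and $t+1$. Replacing $v_{t+1}$ by $v_t$ and $r_{t+1}$ by $r_t$ costs $O^*(1/N)$, and we obtain (6.3).

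Next we find a starting time. On $I$, the sequence $U_t$ is bounded and moves towards or past zero by at least $r_t/2$ at each step. So there is $t=t_1+O(1)$ in $I$ with $U_t>0\ge U_{t+1}$. By (6.4), $U_{t+1}\ge-19.2$, and then $U_{t+2}\in[1,16]$.

On $J$, up to $o(1)$, the recursion (6.2) is $U\mapsto15.1875-U/2$ in the first case and $U\mapsto12.9375-U/2$ in the second. The second case requires $U\le8.3$. Successive double steps therefore map
$$[1,16]\to[7,15]\to[7,12]\to[8.7,12]\to[8.7,12].$$
Every value in $[8.7,12]$ exceeds $\chi(v_t)$, so we may take $t_2=t+8$. ∎

**Lemma 6.4.** *There is a first low peak $T_0$, and*
$$T_0=t_0+O^*(\varepsilon N),\qquad\|v_{T_0}-e_0\|=O^*(\varepsilon^2),\qquad U_{T_0}=8+O^*(\varepsilon^2).$$

*Proof.* Let $D_t=\|v_t-e_0\|$, which is $O^*(1)$. At a high peak, apply (6.3) with $v'=e_0$, and apply Lemma 6.1(c) to the projection of $v_t$ onto $\mathcal C$. This gives
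$$D_{t+2}^2\le D_t^2-\frac{4r_t}N\big(D_t/18-O^*(\varepsilon^2)\big).$$
So $D_t$ decreases by at least $1/(20N)$ per double step while it exceeds a level $O^*(\varepsilon^2)$. Below that level it increases by at most $O^*(1/N)$ per double step.

Since $O^*(N)=o(\sqrt\varepsilon\,T)$, we have $D_t=O^*(\varepsilon^2)$ by the end of $J$. By that time we also have $U_t=17r_t-9+O^*(\varepsilon^6)$ at the peaks, because the factor in (6.2) has absolute value at most $1/2$. Both estimates persist up to and including the first low peak.

At these peaks,
$$U_t-\chi(v_t)=17(r_t-1)+O^*(\varepsilon^2).$$
As $r_t=(t_0/t)^\theta$, the first low peak occurs at $t_0+O^*(\varepsilon^2T)$, which lies in $I$. ∎

### 6.5 Deriving the Lower Bound

*Proof of Theorem 3.6(b).* Let $T_0<T_1<\cdots$ be the peaks at which the type changes. *Stage $k$* consists of the peaks in $[T_{k-1},T_k)$. They are high for even $k$ and low for odd $k$, so $\psi=\psi_k$ in stage $k$.

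Put $\pi_k=8$ for even $k$ and $\pi_k=7$ for odd $k$. On $[T_0,T+N]$ we have $r_t=1+O(\varepsilon)$. In stage $k$, (6.2) therefore becomes
$$U_{t+2}-\pi_k=-\tfrac13(U_t-\pi_k)+O^*(\varepsilon).\tag{6.5}$$

*Step 1: A reference path.* Define $\bar v_{T_0}=e_0$ and
$$\bar v_{t+2}=\bar v_t+\frac{2\Lambda^k}Ne_k\qquad\text{in stage }k\le n.$$
This path uses the actual switching times, which prevents errors from being amplified from one stage to the next.

Suppose $\bar v_t\in\mathcal C$. Apply (6.3) with $v'=\bar v_t$, and apply Lemma 6.1(d) to the projection of $v_t$. We get
$$\langle v_{t+2}-v_t,\bar v_t-v_t\rangle\ge\tfrac2N\big(\psi_k(\bar v_t-v_t)-O^*(\varepsilon)\big),$$
$$\langle\bar v_{t+2}-\bar v_t,v_t-\bar v_t\rangle\ge\tfrac2N\big(\psi_k(v_t-\bar v_t)-O^*(\varepsilon)\big).$$
The terms with $\psi_k$ cancel on adding, and both increments have norm $O^*(1/N)$. Hence
$$\|v_{t+2}-\bar v_{t+2}\|^2\le\|v_t-\bar v_t\|^2+O^*(\varepsilon/N).$$
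There are $O(N)$ peaks after $T_0$. So there is a number $E=O^*(\sqrt\varepsilon)$, independent of $k$, such that
$$8\|v_t-\bar v_t\|_1\le E\tag{6.6}$$
as long as the reference path was in $\mathcal C$ at all earlier peaks. In particular, $|\chi(v_t)-\chi(\bar v_t)|\le E$. We may assume $E\ge\max\{\sqrt\varepsilon,2\Lambda^n/N\}$.

*Step 2: The switching times.* We show by induction on $k\le n$ that $T_k$ exists, that the reference path lies in $\mathcal C$ up to $T_k$, and that
$$|U_{T_k}-\pi_k|\le E,\qquad|\chi(\bar v_{T_k})-\pi_k|\le3E.\tag{6.7}$$
For $k=0$ this follows from Lemma 6.4. Assume it holds up to $k-1$.

During stage $k$ we then have $\bar v_t^0=1$ and $|\bar v_t^j-1|\le6E$ for $1\le j<k$. Also
$$\chi(\bar v_t)=\chi(\bar v_{T_{k-1}})+(\pi_k-\pi_{k-1})\,\bar v_t^k.$$
Thus $\bar v_t\in\mathcal C$, and (6.6) holds, as long as $\bar v_t^k\le9/8$. All such times are at most $T_0+\frac98N\sum_{j\ge1}\Lambda^{-j}$, so they lie in $I$.

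By (6.5), $|U_t-\pi_k|\le1/3+o(1)$ at every peak after $T_{k-1}$, up to and including $T_k$. The stage ends only when $\chi(v_t)$ passes $U_t$. It therefore cannot end while $\bar v_t^k\le1/2$.

Reaching $\bar v_t^k>1/2$ takes at least $N\Lambda^{-n}/4\ge\sqrt T$ double steps. After that, (6.5) gives $|U_t-\pi_k|\le E$. By (6.6), the stage continues while $\chi(\bar v_t)$ is more than $2E$ short of $\pi_k$. It ends at the latest when $\chi(\bar v_t)$ is first more than $2E$ beyond $\pi_k$. Since $\chi(\bar v_t)$ changes by at most $E$ per double step, this happens before $\bar v_t^k$ reaches $9/8$, and (6.7) holds for $k$.

*Step 3: The risk at time $T$.* By (6.7), stage $k$ lasts $N\Lambda^{-k}(1+O(E))$ steps. With Lemma 6.4, this gives
$$T_k=t_0+N\sum_{j=1}^k\Lambda^{-j}+O^*(\sqrt\varepsilon)N.$$
The error is $o(N\Lambda^{-n})$, so the definition of $t_0$ yields $T_{n-1}<T<T_n$. By (6.6) and Lemma 6.2, $v_T^j=1+o(1)$ uniformly for $0\le j<n$.

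Consider the $n$ inputs $x_\phi$ with $\phi(v)=v^j$ and $j<n$. Each has label $+1$ and mass $ph/(2M)$. Since $u_T/M=o(1)$,
$$f_T(x_\phi)=1+u_T-Mv_T^j=1-M(1+o(1)).$$
The conditional excess risk is nonnegative at all other inputs. Hence
$$\operatorname{ex}(f_T)\ge\frac{nph}3\ge\frac{p^2}3\,n\,\eta_T.$$
If $\theta<1/2$, then $M=2$, and these $n$ inputs are misclassified. This gives $\mathcal R(f_T)-\mathcal R^*\ge p^2n\eta_T/4$. Since $n=\lfloor c_1\log T\rfloor$, the proof is complete. ∎

## 7 Conclusions

Under a growth condition on the loss, the last iterate and the average have different step size thresholds, $q/(q+1)$ and $(q-1)_+/(q+1)$, and their risks can differ polynomially. For the hinge loss, the logarithm that separates their known bounds is necessary, even for the misclassification risk.

The lower bounds specific to the last iterate concern stopping times fixed in advance, and do not apply to an iterate chosen by validation. Two cases remain open. The first is the behavior of the average at the boundary $\theta=(q-1)/(q+1)$. The second concerns $q>0$ and stopping times beyond $\sqrt m$, where Theorem 3.4(i) places the bad iterate only within $O(T/\sqrt m)$ steps of $T$.

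## References

Statement numbers for [2] refer to the arXiv version of March 2015.

[1] Y. Yao, L. Rosasco, A. Caponnetto. On early stopping in gradient descent learning. *Constructive Approximation* 26, 2007.

[2] J. Lin, L. Rosasco, D.-X. Zhou. Iterative regularization for learning with convex loss functions. arXiv:1503.08985; *JMLR* 17, 2016.

[3] N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

[4] M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.

[5] G. Beretta, T. Cesari, R. Colomboni, A. Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980.

[6] T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics* 32, 2004.

[7] Y. Lei, T. Hu, K. Tang. Generalization performance of multi-pass stochastic gradient descent with convex loss functions. *JMLR* 22, 2021.

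[8] B. Stankewitz, N. Mücke, L. Rosasco. From inexact optimization to learning via gradient concentration. arXiv:2106.05397.

[9] I. Amir, R. Livni, N. Srebro. Thinking outside the ball: optimal learning with gradient descent for generalized linear stochastic convex optimization. arXiv:2202.13328.

[10] M. Telgarsky. Stochastic linear optimization never overfits with quadratically-bounded losses on general data. *COLT*, 2022.

[11] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

[12] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

[13] G. Kornowski, O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870.

[14] G. Beretta, T. Cesari, R. Colomboni. The last iterate of the projected stochastic subgradient method pays a logarithm, even in dimension one. arXiv:2610.30143.

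[15] T. Cesari, R. Colomboni. Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes. arXiv:2612.11644.

[16] S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. *ICML*, 2022.

[17] P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3, 2002.
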